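# Minority Takeover on Random Regular Graphs of Large Degree: Finding Initializations Deep in the Clustered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the initial configurations that drive synchronous majority dynamics to a $+1$ consensus within $p$ steps on a random $d$-regular graph. Jankola, Behrens, Koller and Zdeborová observed, for $3\le d\le 6$, that their search algorithm stalls near the magnetization at which these configurations split into clusters. They proposed that this transition marks the onset of algorithmic hardness. We prove that for all sufficiently large fixed $d$, efficient algorithms pass the onset of clustering by a factor that is unbounded in $d$.

For every $p\ge2$, these configurations are shattered into exponentially many small, separated clusters at each magnetization between $-c/\sqrt d$ and $-Cd^{-2/3}\sqrt{\log d}$. Yet a linear-time local algorithm reaches $-0.1/\sqrt d$, which is optimal up to a constant factor. For $p=1$, shattering is already present at $(1-o(1))\sqrt{(\log d)/d}$, while a polynomial-time algorithm reaches $O(1/\sqrt d)$.

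For $p=1$ we also prove a barrier. The minimal magnetization is $(0.5153\ldots+o(1))/\sqrt d$ as $d\to\infty$, and every local algorithm of bounded radius misses it by a constant factor.

## 1 Introduction

Let $G$ be a uniformly random $d$-regular graph on $n$ nodes. A configuration $x\in\{\pm1\}^n$ has magnetization $m(x)=\frac1n\sum_i x_i$ and local fields $h_i(x)=\sum_{j\in\partial i}x_j$. Majority dynamics with always-stay tie breaking is the map
$$F(x)_i=\operatorname{sign}\big(2h_i(x)+x_i\big).$$
We call $x$ a *$p$-solution* if $F^p(x)$ is all $+1$, and an *$\infty$-solution* if this holds for some $p$. Let $\mathcal S_p(m)$ be the set of $p$-solutions of magnetization $m$, and let $m_G^*(p)$ be the least $m$ for which it is nonempty.

Jankola et al. [1] estimate $m_G^*(p)$ with the cavity method and search for solutions with their history passing reinforcement (HPR) algorithm. In their experiments, HPR stops close to the dynamical one-step replica symmetry breaking (d1RSB) transition, where $\mathcal S_p(m)$ breaks into exponentially many clusters. They hypothesize that solutions are hard to find beyond that point [1, Sections 6 and 7]. If so, their algorithmic results could hardly be improved. This leads to our question:

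> *How far past the onset of clustering can an efficient algorithm go?*

We answer it for large degree. Throughout, $d$ is fixed and sufficiently large, and "with high probability" (whp) refers to $n\to\infty$.

- **Clustering starts early** (Theorem 1). For every $2\le p\le\infty$, the set $\mathcal S_p(m)$ is shattered already at $m=-Cd^{-2/3}\sqrt{\log d}$. For $p=1$ it is shattered at $m=\sqrt{(\log d-4\log\log d)/d}$.
- **Algorithms go much further** (Theorem 2). They reach $-0.1/\sqrt d$ for $p\ge2$ and $C/\sqrt d$ for $p=1$. They therefore pass the onset of clustering by factors of order at least $d^{1/6}/\sqrt{\log d}$ and $\sqrt{\log d}$. The hardness hypothesis fails at large degree for every $p$.
- **For one step, local algorithms stop before the optimum** (Theorem 3). We show that $\sqrt d\,m_G^*(1)$ approaches an explicit constant $\kappa_c=0.5153\ldots$, and that local algorithms need a strictly larger constant. This includes HPR with parallel updates and any bounded number of iterations.

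We use the geometric meaning of clustering given in [1, Appendix B.1]. We do not analyze the population dynamics equations, and our results do not cover the small degrees simulated in [1].

Section 2 reviews related work, and Section 3 presents the method. Sections 4, 5 and 6 prove the three theorems. The moment calculations are in the appendices.

## 2 Related work

**Majority dynamics.** Gärtner and Zehmakan [2] showed that solutions on random regular graphs of large degree need linearly many $+1$ nodes. The spectral argument of Mossel, Neeman and Tamuz [3], recalled in Lemma 1, gives $m_G^*(\infty)\ge -C/\sqrt d$. One-step solutions are, up to the treatment of a node's own vote, signed dominating functions. Füredi and Mubayi [4] obtained magnetization $O(\sqrt{(\log d)/d})$ for these, and Matoušek [5] obtained $O(1/\sqrt d)$ by partial coloring. Theorem 2(b) is his argument, made algorithmic with [6]. To our knowledge, the clustering, the sharp constant and the barrier for local algorithms are new.

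**Clustering and algorithms.** For random $k$-SAT and $k$-coloring at large $k$, shattering and the failure of known algorithms agree to leading order [7]. Clustering alone need not imply hardness [8], as [1] also notes. The closest precedent for our results is the binary perceptron, a dense problem. In its symmetric version typical solutions are isolated [9, 10, 11], yet efficient algorithms find solutions at low constraint density [12]. We borrow the mechanism behind that isolation: changing a fraction $\varepsilon$ of the spins gains entropy $\varepsilon\log(1/\varepsilon)$ but costs order $\sqrt\varepsilon$.

**Moment methods.** We use weighted second moments [13], Frieze's concentration argument [14], pair counting [15], and the resampling argument of Gamarnik and Sudan [16]. Sharp constants for the related constraints $x_ih_i\ge\kappa\sqrt d$ on Erdős–Rényi graphs were obtained by moment methods in [17, 18].

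## 3 Weighted counting of solutions and of pairs

**Conventions.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We consider only magnetizations with $n(1+m)/2$ an integer, and $\Omega(m)$ is the set of configurations of magnetization $m$. We write $H$ for the binary entropy in nats, $H_m=H(\frac{1+m}2)$, and $D$ for relative entropy. The standard normal density and distribution function are $\phi$ and $\Phi$.

Expectations over graphs are taken in the configuration model, a uniform pairing of $dn$ half-edges. Events that hold whp there also hold whp for $G$ [19].

**Monotonicity and expansion.** Since $F$ is monotone, changing spins of a $p$-solution to $+1$ gives another $p$-solution. By Friedman's theorem [20], whp all nontrivial eigenvalues of $G$ are at most $2\sqrt d$ in absolute value. Then
$$\sum_i\big(h_i(x)-d\,m(x)\big)^2\le 4d\sum_i x_i^2\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

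**Lemma 1.** *If (1) holds, every $\infty$-solution $x$ has $m(x)>-3/\sqrt d$ and $m(F(x))>-3/\sqrt d$.*

*Proof.* If $m(x)\le-3/\sqrt d$, then by (1) at most $4n/9$ nodes have $h_i\ge0$. Hence $m(F(x))\le-1/9\le-3/\sqrt d$, and by induction consensus is never reached. ∎

**The idea.** By Lemma 1, a minority that takes over must win almost half of the nodes in the first step. Conversely, we will show that many configurations that win slightly more than half can be turned into $2$-solutions by changing very few spins. The first step thus controls the number of solutions for all $p\ge2$ at once.

**A weight on neighborhoods.** Write $m=\kappa/\sqrt d$. Under $\mathbb P_m$, let $\omega_1,\dots,\omega_d$ be independent spins of mean $m$. Put $h=\sum_j\omega_j$ and $z=h/\sqrt d-\kappa$. A *weight* is a function
$$\psi(h)=Z^{-1}\exp\big(-\beta\,\mathbf 1[h\le0]-tz\big)\quad\text{with}\quad \mathbb E_m\psi=1,\quad \mathbb E_m[z\psi]=0.\tag{2}$$
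We allow $\beta=\infty$, with $\infty\cdot0=0$. Under the tilted law $Q=\psi\,\mathbb P_m$, each spin still has mean $m$. Define
$$K=\mathbb E_Q\log\psi=-\beta\,Q(h\le0)-\log Z,\qquad s=H_m-K.$$

We use three regimes. Here $\delta=3\sqrt{(\log d)/d}$, the constant $c_0$ is sufficiently small, and $C_0$ is sufficiently large. The parameters $g$ and $\varepsilon_0$ measure the cost of moving away from a solution and the smallest distance that we resolve.

| Regime | Steps | Range | Weight | $g$ | $\varepsilon_0$ |
|---|---|---|---|---|---|
| A | $p\ge2$ | $-c_0\le\kappa\le-d^{-1/6}$ | $Q(h>0)=\frac12+\delta$ | $\kappa^2$ | $(\log d)/(\kappa^2d)$ |
| B | $p=1$ | $C_0\le\kappa\le\sqrt{\log d}$ | $\beta=\infty$ | $e^{-\kappa^2/2}$ | $1/d$ |
| C | $p=1$ | $\frac12\le\kappa\le\frac35$ | $\beta=\infty$ | $e^{-\kappa^2/2}$ | $1/d$ |

For $\kappa>0$, let $t_\kappa>0$ be the minimizer in
$$Z_\kappa=\min_t\,e^{t^2/2}\,\Phi(\kappa-t),\qquad s_\infty(\kappa)=\log(2Z_\kappa).\tag{3}$$
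The function $s_\infty$ is continuous and strictly increasing. Its zero is $\kappa_c=0.5153\ldots$ (Appendix C).

**Lemma 2.** *The weights in the table exist and have the following properties.*

- *In regime A, $c|\kappa|\le\beta\le C|\kappa|$, $0<t<\beta$ and $|\log Z|\le C|\kappa|$.*
- *In regime B, $0<t\le3/\kappa$ and $1-4/\kappa^2\le Z\le1$.*
- *In regime C, $Z\le1$, and $(t,Z,s)\to(t_\kappa,Z_\kappa,s_\infty(\kappa))$ uniformly as $d\to\infty$.*

**The two counting results.** To leave room for repairs, we count at a magnetization $\bar m$ with $d^{-8}\le\bar m-m\le2d^{-8}$.

**Proposition 1.** *In regimes A and B, whp $|\mathcal S_p(\bar m)|\ge e^{n(s-d^{-6})}$. There is $\kappa_1>\kappa_c$ such that the same holds in regime C when $\kappa$ lies in a compact subinterval of $(\kappa_c,\kappa_1)$ and $d$ is large depending on that subinterval.*

In regime A, call $x\in\Omega(\bar m)$ a *candidate* if at most $(\frac12+2/\sqrt d)n$ nodes have $h_i<0$. In regimes B and C, call it a candidate if no node has $h_i<0$. By Lemma 1, whp every element of $\mathcal S_p(\bar m)$ is a candidate.

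**Proposition 2.** *In each regime, the expected number of candidates is at most $n^{O(1)}\exp\big(n(s+Cg\sqrt{\varepsilon_0})\big)$. If $C\varepsilon_0\le\varepsilon\le c/(1+\kappa^2)$, the expected number of ordered pairs of candidates at Hamming distance $\varepsilon n$ is at most*
$$n^{O(1)}\exp\big(n(s+H(\varepsilon)-cg\sqrt\varepsilon)\big).$$

Lemma 2 and Proposition 1 are proved in Appendix A, and Proposition 2 in Appendix B.

## 4 Results on Clustering

Call a set $\mathcal S$ of configurations *$\varepsilon$-shattered* if $|\mathcal S|\ge e^{n/2}$ and all but a fraction $e^{-\varepsilon n}$ of its elements have no element of $\mathcal S$ at a distance in $[\varepsilon n,3\varepsilon n]$.

To interpret this, form clusters by linking solutions at distance at most $\varepsilon n$. The cluster of a non-exceptional solution stays within distance $\varepsilon n$ of it. It therefore has at most $e^{nH(\varepsilon)}$ elements, and it is at distance more than $2\varepsilon n$ from all other solutions.

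**Theorem 1.** *There are constants $c,C>0$ such that, for all sufficiently large $d$, each of the following holds whp.*

*(a) For $2\le p\le\infty$ and any given $m$ with $-c/\sqrt d\le m\le-Cd^{-2/3}\sqrt{\log d}$, the set $\mathcal S_p(m)$ is $d^{-2/3}$-shattered.*

*(b) For any given $m$ with $C/\sqrt d\le m\le\sqrt{(\log d-4\log\log d)/d}$, the set $\mathcal S_1(m)$ is $\frac{\log d}{d}$-shattered.*

*Proof.* Take the given magnetization as $\bar m$, and use regime A for (a) and regime B for (b). Let $\varepsilon$ be the stated shattering parameter and let $\varepsilon'\in[\varepsilon,3\varepsilon]$. Then $H(\varepsilon')\le\varepsilon'\log d$.

In (a) we have $g\ge C^2d^{-1/3}\log d$, where $C$ is the constant of the theorem. Thus $\varepsilon_0\le\varepsilon/C^2$ and $\sqrt{\varepsilon'}\log d\le2g/C^2$. In (b) we have $g\ge(\log d)^2/\sqrt d$. Thus $\varepsilon_0=\varepsilon/\log d$ and $\sqrt{\varepsilon'}\log d\le2g/\sqrt{\log d}$.

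For large $C$ and $d$, Proposition 2 therefore applies to $\varepsilon'$, with exponent at most $s-H(\varepsilon')\le s-3\varepsilon$. By Markov's inequality, whp at most $e^{n(s-2\varepsilon)}$ solutions have another solution at a distance in $[\varepsilon n,3\varepsilon n]$.

By Proposition 1 there are whp at least $e^{n(s-\varepsilon)}$ solutions. Finally, $s\ge H_m+\log Z>0.6$ by Lemma 2. ∎

In particular, the complexity (the logarithm of the number of clusters, divided by $n$) is within $H(\varepsilon)+o(1)$ of the entropy, and $H(\varepsilon)\to0$ as $d\to\infty$. This agrees with a trend seen numerically in [1, Section 4.3].

## 5 Algorithms in the Clustered Phase

A *local algorithm* gives the nodes independent uniform labels and computes $x_i$ as a fixed measurable function of the rooted labeled ball of radius $R$ around $i$. The function and $R$ may depend on $d$, but not on $n$.

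Whp all but $o(n)$ balls of a fixed radius in $G$ are trees, and disjoint balls carry independent labels. By Chebyshev's inequality, the average of any bounded local statistic thus converges in probability to its expectation on the infinite $d$-regular tree.

**Theorem 2.** *For all sufficiently large $d$, the following hold whp.*

*(a) A local algorithm of radius $5$, running in time linear in $n$, outputs a $2$-solution of magnetization at most $-0.1/\sqrt d$.*

*(b) A randomized polynomial-time algorithm outputs a $1$-solution of magnetization at most $C/\sqrt d$.*

By monotonicity, these algorithms also give solutions at every larger magnetization. For suitable constants they cover both windows of Theorem 1 entirely. By Lemma 1, part (a) is within a factor $30$ of the optimum for any number of steps.

*Proof of (a).* The algorithm gives up a tenth of the nodes in order to gain a small advantage at all the others.

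1. Mark each node independently with probability $1/10$. Let $k_i$ be the number of marked neighbors of $i$, and let $w_i$ be independent and uniform on $[0,1]$.
2. Set $x_i=+1$ if $k_i+w_i\le\vartheta$, and $x_i=-1$ otherwise. The threshold $\vartheta$ is chosen so that $\mathbb E x_i=-0.11/\sqrt d$.
3. For each $i$ with $F^2(x)_i=-1$, set all spins within distance $2$ of $i$ to $+1$.

The output is a $2$-solution by monotonicity. It remains to bound the cost of step 3 on the tree.

Let $\pi_0$ and $\pi_1$ be the probabilities of $x_i=+1$ given that a specified neighbor is unmarked and marked, respectively. Their difference is a convex combination of two point probabilities of $\mathrm{Bin}(d-1,1/10)$ near $\vartheta=d/10+o(\sqrt d)$. Hence
$$\pi_0-\pi_1=\frac{1+o(1)}{0.3\sqrt{2\pi d}}.$$
Given that a node is unmarked, its neighbors' spins are therefore independent with mean
$$-0.11/\sqrt d+0.2(\pi_0-\pi_1)>0.155/\sqrt d.$$

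Fix a node $i$. For $j\in\partial i$, let $Y_j$ be the event that the spins in $\partial j\setminus\{i\}$ sum to at least $2$. This event implies $F(x)_j=+1$. By the central limit theorem, $\mathbb P(Y_j)\ge0.9\,\Phi(0.15)>0.503$.

The event $Y_j$ depends only on labels in the branch of $j$, so these $d$ events are independent. Hoeffding's inequality gives $\mathbb P(F^2(x)_i=-1)\le e^{-cd}$. Step 3 thus raises the mean spin by at most $2(d^2+1)e^{-cd}<0.01/\sqrt d$. ∎

*Proof of (b).* We use the following theorem of Lovett and Meka [6, Theorem 4]. Let $y\in[-1,1]^N$, and let vectors $v_i\in\mathbb R^N$ and numbers $\gamma_i\ge0$ satisfy $\sum_i e^{-\gamma_i^2/16}\le N/16$. Then a polynomial-time algorithm finds, with probability at least $0.1$, a point $y'\in[-1,1]^N$ such that $|\langle y'-y,v_i\rangle|\le\gamma_i\|v_i\|_2$ for all $i$, and $|y'_j|\ge1-1/d$ for at least half of the coordinates. We repeat it until it succeeds.

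Start from $y_i=C_1/\sqrt d$ for all $i$, with $C_1$ chosen below. Let $A=\{i:|y_i|<1-1/d\}$ and $\lambda=|A|/n$. While $\lambda>d^{-1/2}$, apply the theorem to the coordinates in $A$, with $v_i$ the indicator of $\partial i\cap A$.

By (1) applied to the indicator of $A$, at most $n/(36\lambda d)\le\lambda n/36$ nodes have more than $13\lambda d$ neighbors in $A$. Give these nodes $\gamma_i=0$, and give all others $\gamma_i=4\sqrt{\log(32/\lambda)}$. The hypothesis holds because $\frac1{36}+\frac1{32}<\frac1{16}$.

One round changes each $h_i(y)$ by at most $4\sqrt{13\lambda d\log(32/\lambda)}$ and at least halves $\lambda$. The total change is therefore at most $C_2\sqrt d$ for an absolute constant $C_2$. Take $C_1=C_2+1$. At the end, every $h_i(y)$ lies in $[\sqrt d,2C_1\sqrt d]$, and so $m(y)\le2C_1/\sqrt d$.

Set $x_i=-1$ if $y_i\le-1+1/d$, and $x_i=+1$ otherwise. Then $h_i(x)\ge\sqrt d-1>0$ for all $i$, and $m(x)\le m(y)+1/d+2/\sqrt d$. ∎

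## 6 The Limit of Local Algorithms for One-Step Consensus

**Theorem 3.** *Let $\kappa_c=0.5153\ldots$ be the zero of $s_\infty$.*

*(a) For every $\xi>0$ and all $d\ge d_0(\xi)$, whp $|\sqrt d\,m_G^*(1)-\kappa_c|\le\xi$.*

*(b) There is $\kappa_{\rm loc}>\kappa_c$ such that, for all sufficiently large $d$ and every local algorithm, the probability of producing a $1$-solution of magnetization at most $\kappa_{\rm loc}/\sqrt d$ tends to $0$.*

Part (a) proves the $1/\sqrt d$ scaling extrapolated in [1] and identifies its constant. For comparison, Table 1 of [1] gives $\sqrt d\,m^*_{\rm RS}\approx0.54$ at $d=11$ and $0.51$ at $d=12$.

*Proof.* (a) For fixed $\kappa$ slightly above $\kappa_c$, Proposition 1 gives solutions. For fixed $\kappa$ slightly below $\kappa_c$, Proposition 2 shows that whp there are none at $\bar m$. By monotonicity there are then none at any smaller magnetization.

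(b) In regime C, $g$ is bounded below. Choose a small absolute constant $\varepsilon$ such that, for all $\varepsilon'\in[\varepsilon,3\varepsilon]$ and large $d$, Proposition 2 applies and $H(\varepsilon')-cg\sqrt{\varepsilon'}\le-3\varepsilon$. Then choose $\kappa_2\in(\kappa_c,3/5)$ with $s_\infty(\kappa_2)<\varepsilon$, and let $\bar m=\kappa_2/\sqrt d+O(1/n)$. For large $d$, whp
$$\text{no two elements of }\mathcal S_1(\bar m)\text{ are at a distance in }[\varepsilon n,3\varepsilon n].\tag{4}$$

Put $\kappa_{\rm loc}=(\kappa_c+\kappa_2)/2$, and suppose that some local algorithm succeeds with probability not tending to $0$. By convergence of local statistics, its output on the tree has $F(x)_i=+1$ almost surely, and has mean spin $m_0\in[0,\kappa_{\rm loc}/\sqrt d]$.

Run the algorithm twice, resampling each label with probability $r$ between the runs. On the tree, the probability that the outputs differ at the root is a polynomial in $r$. It equals $0$ at $r=0$ and $(1-m_0^2)/2$ at $r=1$. Choose $r$ so that it equals $2\varepsilon$.

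On $G$, the two outputs are whp at distance $2\varepsilon n+o(n)$, and each becomes a $1$-solution after $o(n)$ spins are set to $+1$. Raising both to magnetization $\bar m$ changes $O(n/\sqrt d)$ further spins. For large $d$ this contradicts (4). ∎

**Implication for HPR.** With parallel updates, and with parameters and iteration count independent of $n$, each trial configuration of HPR is the output of a local algorithm. Part (b) applies to each of these finitely many trials.

## 7 Conclusion and Future Work

At large degree, clustering does not limit the search for initializations that reach consensus. Simple algorithms pass its onset by an unbounded factor and come within a constant factor of the optimum. For one step, the optimum is $(\kappa_c+o(1))/\sqrt d$, and local algorithms cannot close the remaining gap.

Several questions remain. Theorem 1 bounds the onset of clustering from one side only, so the true separation may be larger. For $p\ge2$, we have not determined whether local algorithms miss the optimum. We also have no explicit value for the smallest degree at which the algorithmic and clustering thresholds separate.

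## References

1. M. Jankola, F. Behrens, C. Koller, L. Zdeborová. Minority takeover in majority dynamics: searching for rare initializations via the history passing algorithm. arXiv:2512.16021.
2. B. Gärtner, A. N. Zehmakan. Majority model on random regular graphs. arXiv:1711.07423.
3. E. Mossel, J. Neeman, O. Tamuz. Majority dynamics and aggregation of information in social networks. *Auton. Agents Multi-Agent Syst.* 28 (2014).
4. Z. Füredi, D. Mubayi. Signed domination in regular graphs and set-systems. *J. Combin. Theory B* 76 (1999).
5. J. Matoušek. On the signed domination in graphs. *Combinatorica* 20 (2000).
6. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015); arXiv:1203.5747.
7. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.
8. F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS* 104 (2007).
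9. B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A* 52 (2019).
10. W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.
11. E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021.
12. E. Abbe, S. Li, A. Sly. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. arXiv:2111.03084.
13. D. Achlioptas, Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.* 17 (2004).
14. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81 (1990).
15. M. Mézard, T. Mora, R. Zecchina. Clustering of solutions in the random satisfiability problem. *Phys. Rev. Lett.* 94 (2005).
16. D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.* 45 (2017).
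17. Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591.
18. D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.* 52 (2024).
19. N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.
20. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195 (2008).

## Appendix A. Derivation of the lower bound on the entropy

We keep $z=h/\sqrt d-\kappa$ even when the spins have a shifted mean $m+a/\sqrt d$. Hoeffding's lemma then gives
$$\mathbb E\,e^{\theta z}\le e^{\theta a+\theta^2/2}.\tag{5}$$
This supplies uniform integrability whenever we use the central limit theorem below.

### A.1 The weights

*Proof of Lemma 2.* **Regime A.** Let $\Lambda(\beta,t)=\log\mathbb E_m\exp(-\beta\mathbf 1[h\le0]-tz)$. We must solve
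$$\nabla\Lambda(\beta,t)-\nabla\Lambda(0,0)=(\lambda,0),\qquad \lambda=\mathbb P_m(h\le0)-\tfrac12+\delta.$$
By the Berry–Esseen theorem, $c|\kappa|\le\lambda\le C|\kappa|$. The Hessian of $\Lambda$ is the tilted covariance matrix of $(\mathbf 1[h\le0],z)$. When $|\kappa|,|\beta|,|t|$ and $1/d$ are small, it is as close as we wish to the positive definite matrix
$$M=\begin{pmatrix}1/4&-\phi(0)\\-\phi(0)&1\end{pmatrix}.$$
The inverse function theorem gives a solution within a small multiple of $\lambda$ of $\lambda(1,\phi(0))/\det M$. Since $0<\phi(0)<1$ and $\log Z=\Lambda$, the claims follow.

**Regimes B and C.** Let $t$ minimize the strictly convex function $f(t)=\mathbb E_m[\mathbf 1_{z>-\kappa}e^{-tz}]$, and put $Z=f(t)\le f(0)\le1$. Then (2) holds.

In regime B, we have $f(0)\ge1-\kappa^{-2}$ and $f'(0)=\mathbb E_m[z\mathbf 1_{z\le-\kappa}]\in[-1/\kappa,0)$. On $[0,\infty)$ we have $f''\ge\mathbb E_m[z^2\mathbf 1_{-\kappa<z\le0}]\ge1/3$. Thus $0<t\le3/\kappa$ and $Z\ge f(0)+tf'(0)\ge1-4/\kappa^2$.

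In regime C, $f(t)$ converges locally uniformly to the strictly convex function $e^{t^2/2}\Phi(\kappa-t)$. The minimizers and minima therefore converge. ∎

In every regime, $\psi\le e^{\eta-tz}$ and $0<t\le\eta$ for a constant $\eta$. In regimes A and B, we can make $\eta$ as small as needed by the choice of $c_0$ and $C_0$.

For spins of mean $m'=m+a/\sqrt d$, put $\xi_j=(\omega_j-m')/\sqrt{1-m'^2}$ and define
$$U(a)=\mathbb E_{m'}\psi,\qquad \hat\psi_k(a)=\binom dk^{1/2}\mathbb E_{m'}[\psi\,\xi_1\cdots\xi_k],\qquad V^2=\sup_{|a|\le1}\operatorname{Var}_{m'}\psi.$$
For a law $\rho$ on $\{\pm1\}^2$, the symbol $\mathbb E_\rho$ refers to $d$ independent pairs with law $\rho$ and coordinate sums $h,h'$. We write $m+a/\sqrt d$ and $m+b/\sqrt d$ for the two means of $\rho$, and $r$ for its correlation coefficient.

**Lemma 3.** *We have $V\le C$ in all regimes, and $V\le C\eta^{1/4}$ in regimes A and B. For all $a$ we have $U(a)\le e^{a^2/32}$, and $U(a)\le1$ in regime C. If $|a|,|b|\le1$, then $U(a)\le1+Va^2$ and*
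$$\mathbb E_\rho[\psi(h)\psi(h')]\le U(a)U(b)+4V^2|rab|+r^2|\hat\psi_2(a)\hat\psi_2(b)|+V^2|r|^3.\tag{6}$$

*Proof.* The bound $V\le C$ follows from (5). For small $\eta$, (5) also gives $\mathbb E_m(\psi-1)_+^k\le C\eta$ for $k=1,4$. Since $\mathbb E_m(1-\psi)_+=\mathbb E_m(\psi-1)_+$, we get $\mathbb E_m(\psi-1)^4\le C\eta$. For $|a|\le1$, the density of $\mathbb P_{m'}$ with respect to $\mathbb P_m$ has second moment at most $e^2$. Cauchy–Schwarz now gives $V^2\le C\sqrt\eta$.

Expanding in products of the $\xi_j$ gives
$$\mathbb E_\rho[\psi(h)\psi(h')]=\sum_k r^k\hat\psi_k(a)\hat\psi_k(b),\qquad \sum_{k\ge1}\hat\psi_k(a)^2\le V^2.$$
Differentiating the product measure gives
$$U'=\frac{\hat\psi_1}{\sqrt{1-m'^2}},\qquad U''=\sqrt{\frac{2(d-1)}d}\,\frac{\hat\psi_2}{1-m'^2}.$$
Thus $|U''|\le2V$ on $[-1,1]$, and $U'(0)=0$ by (2). It follows that $|\hat\psi_1(a)|\le2V|a|$ and $U(a)\le1+Va^2$, which proves (6).

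In regimes A and B, the bound $U(a)\le e^{a^2/32}$ follows from this for $|a|\le1$. For $|a|>1$ it follows from $\log U(a)\le\eta+\eta|a|+\eta^2/2$.

In regime C, let $\psi_k$ be the value of $\psi$ when $k$ spins are positive. Then $U'$ is a positive multiple of
$$\sum_k\binom{d-1}k(\psi_{k+1}-\psi_k)\,y^k,\qquad y=\frac{1+m'}{1-m'}.$$
The first nonzero coefficient is positive and all later ones are negative. So $U'$ has a single zero, at which $U$ is maximal. That zero is $a=0$. ∎

### A.2 A moment bound in the configuration model

Label the nodes by $\sigma_i\in\Sigma$, where $|\Sigma|\le4$, and let $\nu$ be the empirical law of the labels. Put $\Delta(\rho)=d\,D(\rho\|\nu)$. The following is a standard type count.

**Lemma 4.** *For $\Psi:\Sigma^d\to[0,\infty)$, we have $\mathbb E\prod_i\Psi(\sigma_{\partial i})\le n^{O(1)}e^{nB(\nu,\Psi)}$, where*
$$B(\nu,\Psi)=\sup\sum_\alpha\nu(\alpha)\Big[\log\mathbb E_{\rho_\alpha}\Psi-\tfrac12\Delta(\rho_\alpha)\Big].\tag{7}$$
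*The supremum is over families of laws with $\sum_\alpha\nu(\alpha)\rho_\alpha=\nu$. The prefactor does not depend on $\nu$ or $\Psi$.*

*Proof.* An *array* prescribes, for each half-edge, the label at its other end. Let $N_{\alpha\alpha'}=dn\,\nu(\alpha)\rho_\alpha(\alpha')$ count the half-edges at nodes labeled $\alpha$ with prescribed label $\alpha'$. The array can occur only if $N$ is symmetric with even diagonal. Its probability is then
$$\frac{\prod_{\alpha<\alpha'}N_{\alpha\alpha'}!\,\prod_\alpha(N_{\alpha\alpha}-1)!!}{(dn-1)!!}=n^{O(1)}\prod_{\alpha,\alpha'}\Big(\frac{N_{\alpha\alpha'}}{dn}\Big)^{N_{\alpha\alpha'}/2}.\tag{8}$$
By symmetry of $N$, the last product equals
$$\exp\Big(-\frac n2\sum_\alpha\nu(\alpha)\Delta(\rho_\alpha)\Big)\prod_{\alpha,\alpha'}\rho_\alpha(\alpha')^{N_{\alpha\alpha'}}.$$
The second factor is the probability of the array when the entries at node $i$ are drawn independently from $\rho_{\sigma_i}$. Multiply by $\prod_i\Psi$ and sum, first over arrays with a given $N$ and then over the polynomially many $N$. ∎

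### A.3 The second moment

Let $W(x)=\prod_i\psi(h_i(x))$.

**Lemma 5.** *Under the assumptions of Proposition 1, $\mathbb E\big(\sum_{x\in\Omega(m)}W(x)\big)^2\le n^{O(1)}e^{2nH_m}$.*

*Proof.* Let $(x,x')$ have empirical law $\nu$, with correlation $q$ and mutual information $I$. There are at most $e^{n(2H_m-I)}$ such pairs, so it suffices to show
$$\mathbb E[W(x)W(x')]\le n^{O(1)}e^{nI}.\tag{9}$$
Write $\Delta=\Delta(\rho)$. Pinsker's inequality gives
$$I\ge\tfrac12(1-m^2)^2q^2,\qquad a^2,b^2\le2\Delta,\qquad |r-q|\le C\sqrt{\Delta/d},\tag{10}$$
the last bound for $|a|,|b|\le1$.

**Regimes A and B.** If $|a|,|b|\le1$, Lemma 3 gives $\log\mathbb E_\rho[\psi(h)\psi(h')]\le CV(a^2+b^2+r^2)$. Otherwise, (5) and Cauchy–Schwarz give the bound $C\eta(a^2+b^2)$. For small $\eta$, both bounds are at most $\Delta/2+I$ by (10). Lemma 4 gives (9).

**Regime C.** On $\Omega(m)$, the values of $z$ sum to zero over the nodes. This has two consequences.

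First, $W\le Z^{-n}$, while $\mathbb EW(x)\le n^{O(1)}$ by Lemmas 3 and 4. So (9) holds if $I\ge-\log Z$. Second, we may apply Lemma 4 to $\Psi_\theta=\psi(h)\psi(h')e^{\theta(z+z')}$ for any $\theta$. So (9) holds if $B(\nu,\Psi_\theta)\le I$ for some $\theta$.

Suppose that both conditions fail along a sequence with $d\to\infty$. Pass to a subsequence along which $\kappa$ converges in $(\kappa_c,\kappa_1)$ and $q\to q_*$. Then
$$I\to J(q_*),\qquad J(q):=\log2-H\big(\tfrac{1+q}2\big).$$
Since $I<-\log Z$ and $-\log Z_\kappa<\log2$, we have $|q_*|<1$. Hence all $\nu(\alpha)$ are bounded below. Take $\theta=0$ if $q_*=0$, and otherwise take $\theta$ from Lemma 6 in Appendix C. Choose laws $\rho_\alpha$ for which the sum in (7) exceeds $I$.

By (5) and (10), each bracket in (7) is at most $C_\theta(1+\sqrt\Delta)-\Delta/2$. So the $\Delta(\rho_\alpha)$ are bounded, and we may assume that $(a_\alpha,b_\alpha)\to\mu_\alpha$. The constraint in (7) says that the $\mu_\alpha$ average to zero under the limit of $\nu$.

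By the central limit theorem, $\mathbb E_{\rho_\alpha}\Psi_\theta\to\Gamma(\mu_\alpha)$. Here $\Gamma(\mu)$ is the expectation of the limit of $\Psi_\theta$ under the Gaussian law with mean $\mu$, unit variances and correlation $q_*$. That limit is the indicator of a quadrant times the exponential of an affine function. By Prékopa's theorem, $\Gamma$ is log-concave, so
$$\lim\sum_\alpha\nu(\alpha)\log\mathbb E_{\rho_\alpha}\Psi_\theta\le\log\Gamma(0).\tag{11}$$

If $q_*\ne0$, Lemma 6 gives $\log\Gamma(0)<J(q_*)$, a contradiction.

If $q_*=0$, then $\Gamma(0)=1$, and (11) forces every $\Delta(\rho_\alpha)\to0$. Thus $a,b,r\to0$ for each $\rho_\alpha$. Since $2\sum_{i<j}\xi_i\xi_j=(\sum_j\xi_j)^2-\sum_j\xi_j^2$, the quantity $\hat\psi_2^2$ tends to the squared second Hermite coefficient of the limiting weight. This is $t_\kappa^2\kappa^2/2<0.33$ (Appendix C). Using (6), $U\le1$ and (10), we get for large $d$
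$$\log\mathbb E_\rho[\psi(h)\psi(h')]\le8V^2|r|\Delta+0.34\,r^2\le\tfrac12\Delta+0.4\,q^2\le\tfrac12\Delta+I.$$
This is again a contradiction. ∎

### A.4 Proof of Proposition 1

It suffices to take $p=2$ in regime A. Say that node $i$ *fails* if $F^p(x)_i=-1$.

**Typical configurations.** For $\alpha=\pm1$ and $\omega\in\{\pm1\}^d$, choose integers
$$n_{\alpha,\omega}=n\,\tfrac{1+\alpha m}2\,Q(\omega)+O_d(1)$$
that vanish when $Q(\omega)=0$ and sum over $\omega$ to $n(1+\alpha m)/2$. Each spin has mean $m$ under $Q$, so the resulting counts $N_{+-}$ and $N_{-+}$ differ by $O_d(1)$. Replacing an all-plus list by a list with one minus raises either count by one. We can therefore make $N$ symmetric with even diagonal.

Call $x\in\Omega(m)$ *typical* if exactly $n_{\alpha,\omega}$ nodes of spin $\alpha$ have neighbor list $\omega$, for all $\alpha$ and $\omega$. Then $W(x)=e^{nK+o(n)}$. The entropy of $Q$ is $dH_m-K$, and by (8) each corresponding array has probability $e^{-ndH_m+o(n)}$. So a given $x$ is typical with probability $e^{-nK+o(n)}$.

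**Few nodes fail.** In regimes B and C, a typical configuration has no failing nodes. In regime A, condition on a typical array. The pairing is then uniform among those that realize it. As $n\to\infty$, the $d$ neighbors of a given node of spin $\alpha$ have positive fields independently, each with probability
$$Q(h>0\mid\omega_1=\alpha)=\frac{\mathbb E_Q[\mathbf 1_{h>0}(1+\alpha h/d)]}{1+\alpha m}=\frac12+\delta+O(d^{-1/2}).$$
This is at least $\frac12+2.5\sqrt{(\log d)/d}$. By Hoeffding's inequality, the node fails with probability at most $d^{-12}$. With conditional probability at least $1/2$, at most $d^{-11}n$ nodes fail.

Let $X$ count the typical configurations with at most $d^{-11}n$ failing nodes. We have shown that $\mathbb EX\ge e^{ns-o(n)}$. Lemma 5 gives $\mathbb EX^2\le e^{2ns+o(n)}$. By the Paley–Zygmund inequality, $\mathbb P(X\ge\frac12\mathbb EX)\ge e^{-o(n)}$.

**Concentration.** A switching re-pairs the four half-edges of two edges. Let $T$ be the least number of switchings needed to reach a pairing with $X\ge\frac12\mathbb EX$. One switching changes $T$ by at most one, so [19, Theorem 2.19] gives
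$$\mathbb P(|T-\mathbb ET|\ge y)\le2e^{-cy^2/(dn)}.$$
Since $\mathbb P(T=0)\ge e^{-o(n)}$, it follows that $T=o(n)$ whp. A switching changes $O_d(1)$ entries of $F^p(x)$. So whp at least $e^{ns-o(n)}$ configurations in $\Omega(m)$ have at most $2d^{-11}n$ failing nodes.

**Repair.** In each such configuration, set all spins within distance $2$ of a failing node to $+1$. This changes at most $3d^{-9}n$ spins and gives a $p$-solution. Set further spins to $+1$ until the magnetization is $\bar m$. At most $d^{-8}n$ spins change in total, so each resulting solution arises from at most $e^{nH(d^{-8})}\le e^{d^{-7}n}$ configurations. ∎

## Appendix B. Pairs of nearby solutions

We prove Proposition 2. Below, $\tau$ denotes a nonnegative quantity that is at most $Cg\sqrt{\varepsilon_0}$. In every regime, $1/d\le g\sqrt{\varepsilon_0}\le\sqrt{(\log d)/d}$.

**Candidates have large weight.** Define $\bar\psi$ as in (2), with the same $\beta,t,Z$, but with $\mathbf 1[h<0]$ in place of $\mathbf 1[h\le0]$. On $\Omega(\bar m)$, the average of $z$ over the nodes is $O(d^{-7})$. In regime A, also $\beta(\delta+2/\sqrt d)\le\tau$. Hence every candidate satisfies
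$$\prod_i\bar\psi(h_i(x))\ge e^{n(K-\tau)}.\tag{12}$$

**One configuration.** The functions $\bar\psi$ and $\psi$ differ only at $h=0$, and by at most $C\min(\beta,1)$. For spins of mean $m+a/\sqrt d$,
$$\mathbb P(h=0)\le d^{-1/2}e^{-(\kappa+a)^2/2}\le d^{-1/2}\big(3e^{-\kappa^2/2}+\kappa^2a^2\big).$$
The last step follows by separating the cases $|\kappa a|\le1$ and $|\kappa a|>1$. With Lemma 3, this gives $\mathbb E\bar\psi\le e^{a^2/16+\tau}$.

If the spins have mean $\bar m$ under $\nu$, Pinsker's inequality gives $a^2\le4\Delta+O(d^{-14})$. Therefore
$$\mathbb E_\rho\bar\psi(h)\le e^{\Delta/4+\tau}.\tag{13}$$
The first claim of Proposition 2 follows from (12), (13), Lemma 4 and $H_{\bar m}\le H_m+\tau$.

**Fields often cross zero.** Let $x,x'\in\Omega(\bar m)$ be at distance $\varepsilon n$, with empirical law $\nu$. Then $\nu(+,-)=\nu(-,+)=\varepsilon/2$. Consider the event
$$\mathcal E=\big\{0<h\le5\sqrt{\varepsilon d},\ \ -5\sqrt{\varepsilon d}\le h'<0\big\}.$$
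We claim that
$$\mathbb P_\nu(\mathcal E)\ge c\sqrt\varepsilon\,e^{-\kappa^2/2}.\tag{14}$$

Since $\varepsilon d\ge C$, the number $k$ of disagreeing pairs lies in $[\varepsilon d/2,2\varepsilon d]$ with probability at least $1/2$. Given $k$, write $h=S+T$ and $h'=S-T$. Here $T$ is a sum of $k$ unbiased spins, and $S$ is an independent sum of $d-k$ spins of mean $\mu=\bar m/(1-\varepsilon)$.

We have $\mathbb P(\sqrt k\le T\le2\sqrt k)\ge c$. The density of $S$ with respect to its unbiased version is $(1-\mu^2)^{(d-k)/2}\big(\frac{1+\mu}{1-\mu}\big)^{S/2}$. Averaging over $\pm S$ gives
$$\mathbb P(|S|<\sqrt k)\ge c\,(1-\mu^2)^{d/2}\sqrt{k/d}\ge c\sqrt\varepsilon\,e^{-\kappa^2/2},$$
where we used $\varepsilon\kappa^2\le1$ and $\kappa^4\le d$. These two events together imply $\mathcal E$, which proves (14).

**Each crossing has a cost.** Put $\Psi=\sqrt{\bar\psi(h)\bar\psi(h')}$, so that
$$\Psi=\tfrac12\bar\psi(h)+\tfrac12\bar\psi(h')-\tfrac12\Big(\sqrt{\bar\psi(h)}-\sqrt{\bar\psi(h')}\Big)^2.$$
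On $\mathcal E$, the subtracted term is at least $\gamma=c\min(\beta,1)^2\le1/2$. In regimes B and C this holds because $5\sqrt\varepsilon\le\kappa$, so that $\bar\psi(h)\ge1$ and $\bar\psi(h')=0$. In regime A it holds because $\bar\psi(h')\ge1/2$ and $\bar\psi(h)/\bar\psi(h')\ge e^{\beta-10t\sqrt\varepsilon}\ge e^{\beta/2}$. With (13), we obtain
$$\mathbb E_\rho\Psi\le e^{\Delta/4+\tau}-\gamma\,\mathbb P_\rho(\mathcal E).$$

Relative entropy dominates squared Hellinger distance, so $\big(\sqrt{\mathbb P_\nu(\mathcal E)}-\sqrt{\mathbb P_\rho(\mathcal E)}\big)^2\le\Delta$. Hence $\mathbb P_\nu(\mathcal E)\le2\mathbb P_\rho(\mathcal E)+2\Delta$. For $\Delta\le1$ this gives
$$\log\mathbb E_\rho\Psi-\frac\Delta2\le\tau-\frac\Delta4-\frac\gamma2\,\mathbb P_\rho(\mathcal E)\le\tau-\frac\gamma4\,\mathbb P_\nu(\mathcal E).$$
For $\Delta>1$ the left side is at most $\tau-1/4$, so the final bound still holds. By (14), $B(\nu,\Psi)\le\tau-cg\sqrt\varepsilon$.

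By (12) and Lemma 4, the probability that both $x$ and $x'$ are candidates is at most $n^{O(1)}\exp\big(n(-K+\tau-cg\sqrt\varepsilon)\big)$. There are at most $e^{n(H_{\bar m}+H(\varepsilon))}$ such pairs. Finally, $\varepsilon\ge C\varepsilon_0$ lets us absorb $\tau$ into $cg\sqrt\varepsilon$. ∎

## Appendix C. A Gaussian inequality

Write $t=t_\kappa$, $u=t-\kappa$ and $\psi_\infty(z)=Z_\kappa^{-1}\mathbf 1_{z>-\kappa}e^{-tz}$. The minimizer in (3) satisfies $t=\phi(u)/\Phi(-u)$, and $s_\infty'(\kappa)=t$.

The values $\phi(1.05)=0.2298821$ and $\Phi(-1.05)=0.1468591$ show that $u=1.05$ corresponds to $t=1.56532$, $\kappa=0.51532$ and $|s_\infty|<2\cdot10^{-5}$. Thus $\kappa_c=0.5153\ldots$, and in a neighborhood of $\kappa_c$,
$$2.447<t^2<2.453,\qquad u^2<1.105.$$

**Lemma 6.** *There is $\kappa_1>\kappa_c$ with the following property. Let $\kappa\in(\kappa_c,\kappa_1)$, and let $\zeta,\zeta'$ be standard Gaussians with correlation $q$, where $0<|q|<1$. Then for some $\theta$,*
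$$\mathbb E\big[\psi_\infty(\zeta)\psi_\infty(\zeta')e^{\theta(\zeta+\zeta')}\big]<e^{J(q)}.$$

*Proof.* By Mehler's formula, the left side is a power series in $q$ with nonnegative coefficients. Since $J$ is even, we may assume $q>0$. The numerical inequalities below are strict at $\kappa_c$, so they hold nearby.

**The range $q\le2/3$.** Take $\theta=0$, and let $c_k=\mathbb E[\psi_\infty(\zeta)\mathrm{He}_k(\zeta)]$, where $\mathrm{He}_k$ are the monic Hermite polynomials. The left side equals $\sum_k q^kc_k^2/k!$. Gaussian integration by parts gives
$$c_0=1,\qquad c_k=t\big(\mathrm{He}_{k-1}(-\kappa)-c_{k-1}\big).$$
Hence $c_1=0$, $c_2=-t\kappa\approx-0.807$, $c_3\approx0.113$, $c_4\approx2.029$ and $c_5\approx-0.864$. It follows that
$$\frac{c_2^2}{2}+\frac{c_3^2}{6}<0.33,\qquad \frac{c_4^2}{24}+\frac{c_5^2}{120}<0.18.$$
Using $\Phi(-u-t)\approx0.004457$, we also have
$$\sum_k\frac{c_k^2}{k!}=\mathbb E\psi_\infty^2=\frac{e^{t^2}\Phi(-u-t)}{\Phi(-u)^2}<2.41.$$
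The left side is therefore at most $1+0.33q^2+0.18q^4+0.9q^6$.

Since $J(q)\ge q^2/2+q^4/12$, the right side is at least $1+q^2/2+5q^4/24$. It remains to check that $0.9q^4<0.17+0.028q^2$. By convexity in $q^2$, it suffices to check $q^2=0$ and $q^2=4/9$, where it holds.

**The range $2/3\le q<1$.** Take $\theta=tq/(1+q)$. A Gaussian shift shows that the left side equals $e^{-t^2q/(1+q)}L(q)$, where
$$L(q)=\frac{\mathbb P(\zeta>u,\ \zeta'>u)}{\Phi(-u)^2}=1+t^2\int_0^q\frac{e^{u^2r/(1+r)}}{\sqrt{1-r^2}}\,dr.$$
The second equality holds because the derivative of the orthant probability in $q$ is the joint density at $(u,u)$. We must show that $L<R$, where
$$R(q)=\exp\Big(\frac{t^2q}{1+q}+J(q)\Big).$$

At $q=1$ we have $R/L=2Z_\kappa>1$, since $\kappa>\kappa_c$.

At $q=2/3$, the measure $dr/\sqrt{1-r^2}$ on $[0,2/3]$ has mass less than $0.73$ and barycenter less than $0.35$. The function $e^{u^2r/(1+r)}$ is increasing, and it is concave because $u^2<2$. Jensen's inequality gives
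$$L(2/3)<1+2.453\cdot0.73\cdot1.332<3.386.$$
On the other hand, $R(2/3)>e^{0.4\cdot2.447+0.2425}>3.39$.

It now suffices to show that $R-L$ first increases and then decreases on $[2/3,1]$. Put $y=\operatorname{artanh}q>0.8$, $v=e^{-2y}\le1/5$, and $N=t^2(1+v)^2/4+y>1.4$. Then
$$\ell:=\log\frac{R'(q)}{L'(q)}=\log\frac N{t^2}+(t^2-u^2)\frac{1-v}2+qy-2\log\cosh y.$$
At $q=2/3$, we have $\ell>-0.38+0.53-0.06>0$. Using $(\log N)''\le N''/N$, with derivatives in $y$, we also have
$$\frac1v\,\frac{d^2\ell}{dy^2}\le\frac{t^2(2+4v)}N-2(t^2-u^2)-\frac{8qy}{(1+v)^2}<4.91-2.68-2.96<0.$$
So $\ell$ is concave in $y$ and starts positive. It changes sign at most once, from positive to negative. The minimum of $R-L$ on $[2/3,1]$ is therefore attained at an endpoint, where it is positive. ∎
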